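# Why are ensembles competent?

Claude

*Autonomous unpublished manuscript*

## Abstract

A majority vote can in principle double the error rate of its members, yet trained ensembles almost always reduce it. Theisen, Kim, Yang, Hodgkinson and Mahoney accounted for this by assuming a condition called *competence*. We derive that condition. Suppose that the disagreement rate between two training runs concentrates, that the scores are jointly Gaussian within each class, and that the average member errs on less than half of each class. Then, for any fixed number of classes, the ensemble is asymptotically competent, and the chance of a wrong majority is nonincreasing in the odd number of voters. The improvement is also at least quadratic in the probability that one member corrects a mistake of another. In particular, a disagreement-error ratio above one guarantees improvement for every number of classes. These results follow from a characterization of the vote distributions that such ensembles can produce. The characterization has a counterpart for all log-concave scores, where the worst-case factor of two drops, at small error rates, to the sharp constant $1.151\ldots$. Finally, we prove the concentration and Gaussianity hypotheses for bagged, nonlinear, multi-class random feature classifiers.

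## 1 Introduction

Condorcet's jury theorem says that a majority of independent jurors beats a single juror, and that larger juries do better still. Classifiers trained on the same data are far from independent, and without independence both conclusions can fail. The vote can be twice as inaccurate as its average member [MLIS20], and its accuracy can rise and fall as voters are added [CDH+24, Liu26].

Theisen et al. [TKY+23] identified a condition that excludes the first failure. Let $W_\rho$ be the fraction of the ensemble that misclassifies a random test point. The ensemble is *competent* if every interval centered at $1/2$ contains at least as much of the law of $W_\rho$ on its left half as on its right half. They proved that competent ensembles never hurt, and they found the condition to hold in nearly all of their experiments. They also observed substantial gains once disagreement exceeds the error rate, although their bound reaches this threshold only for two classes.

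Competence, however, is close to the conclusion it is used to prove. It says that majorities are right more often than they are wrong, and no training procedure is designed to enforce it. This leaves the following question.

> **Why should a trained ensemble be competent?**

We answer it using two properties that do not mention the outcome of the vote. The first is that different pairs of training runs have nearly the same disagreement rate, which can be tested without labels. The second concerns the shape of the score distribution within a class.

**Theoretical results.** In Section 3 we show (Theorem 1) that these properties force the law of $W_\rho$ to obey a concavity constraint, and that no further constraint holds for all numbers of classes. For Gaussian scores, and members with error below $1/2$ on each class, we deduce 1) competence and Condorcet's monotonicity in the size of the jury (Theorem 2), and 2) a quadratic lower bound on the improvement (Theorem 3). ***Such an ensemble gives a non-vanishing improvement if and only if one member corrects a non-vanishing fraction of the mistakes of another.***

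**Scope of the results.** In Section 4 we verify both properties for bagged random feature classifiers (Theorem 4). In Section 5 we determine how much voting can hurt when the scores are only log-concave (Theorem 5).

All proofs are in Appendix A. Appendix B gives examples showing that the hypotheses are needed and the thresholds are sharp.

## 2 Background and preliminaries

### 2.1 Setup

The data are $(X,Y)\sim\mathcal D$ with $Y\in\{1,\dots,K\}$, and an ensemble is a distribution $\rho$ over classifiers. Write
$$L(h)=\mathbb P(h(X)\ne Y),\qquad D(h,h')=\mathbb P(h(X)\neq h'(X)),\qquad W_\rho=\mathbb P_{h\sim\rho}(h(X)\ne Y).$$
Throughout, $h$ and $h'$ are independent draws from $\rho$, and $\bar L=\mathbb E L(h)=\mathbb EW_\rho$. The majority vote $h_{\rm MV}$ predicts the most popular class, so $L(h_{\rm MV})\le\mathbb P(W_\rho\ge1/2)$.

For odd $M$, let $L_M$ be the probability that more than half of $M$ independently drawn members are wrong at $(X,Y)$. This is the expected error of an $M$-member vote when $K=2$, and an upper bound on it when $K>2$.

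**Definition 1 (Improvement, disagreement and correction).** For $\bar L>0$, let
$$\mathrm{EIR}=\frac{\bar L-L(h_{\rm MV})}{\bar L},\qquad \mathrm{DER}=\frac{\mathbb E D(h,h')}{\bar L},\qquad \mathrm{CR}=\frac{\mathbb E[W_\rho(1-W_\rho)]}{\bar L}.$$

The first two are the *ensemble improvement rate* and the *disagreement-error ratio* of [TKY+23]. The third, the ***correction rate***, is the probability that $h'$ is right given that $h$ is wrong.

We consider a sequence of problems $(\mathcal D_n,\rho_n)$ and suppress the index $n$. The number $K$ and the class probabilities $\pi_y$ are fixed, and classes with $\pi_y=0$ are ignored when we condition on $Y$. The dimension, the data distribution and the training algorithm may all vary with $n$.

### 2.2 Prior work

**Ensembling theory.** The bounds of [Bre01, LMRR17, MLIS20] use two moments of the vote. Assuming competence, [TKY+23] proves $\mathrm{EIR}\ge0$ and
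$$\mathrm{EIR}\ge 2u-1,\qquad u:=\frac{(K-1)\,\mathrm{DER}-(K-2)}{K}.\tag{1}$$
Kim et al. [KHTM24] refine this under assumptions on the polarization and entropy of the vote. Mattei and Garreau [MG25] prove monotonicity in ensemble size for convex losses and explain its failure for the error rate. Liu [Liu26] classifies binary voting curves and gives a sufficient condition for monotonicity. For the error rate, these works take the law of the vote as given. Our aim is to determine which laws can occur.

**Other related studies.** For particular two-class learners, ensemble errors have been computed from equally correlated Gaussian scores [OH91, LGR+22]. We assume no correlation structure, and we allow many classes and non-Gaussian scores.

Several of our tools are borrowed. That convex functions of Gaussian vectors have laws that are concave on the probit scale is due to Ehrhard [Ehr83]. Related uses of this fact appear in [Kwa94, PV18]. The Ramsey argument in Lemma 2 follows Brunel and Sucheston [BS74], and the sign-change argument for Theorem 2 is classical [Kar68]. Gaussian limits for random feature scores are developed in [GLR+22, HL23].

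## 3 Reproducibility, concavity, and competence

Our first assumption is that the disagreement rate can be measured from a single pair of runs.

**Assumption 1 (Reproducibility).** $\operatorname{Var}_{h,h'}D(h,h')\to0$.

The disagreement itself may be large. We use only one consequence of this assumption (Lemma 1): over the randomness of training, errors at two independent test points are nearly uncorrelated. Jordan [Jor24] observed this property across 60,000 CIFAR-10 networks trained to convergence.

A classifier errs when the score of one of $K-1$ wrong classes exceeds that of the true class. The next definition describes the joint law of these score differences. Gaussian and log-concave laws are allowed to be degenerate.

**Definition 2 (Log-concave scores).** A *score model* of size $M$ is a log-concave random vector $(Z_{ij})_{i\le M,\,j\le K-1}$ whose coordinates have mean zero and variance one, together with thresholds $t_{ij}\in[-\infty,\infty]$. Its *error pattern* is
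$$\big(\mathbf 1\{Z_{ij}>t_{ij}\text{ for some }j\}\big)_{i\le M}.$$
The ensemble has ***log-concave scores*** if the following holds for every $M$ and $y$. The total variation distance from the law of $(\mathbf 1\{h_i(X)\neq Y\})_{i\le M}$ given $Y=y$ to the set of laws of error patterns tends to zero, in probability over independent $h_1,\dots,h_M\sim\rho$. The scores are ***symmetric***, or ***Gaussian***, if this holds with $Z$ also required to be symmetric, or Gaussian.

Every ensemble of affine classifiers has log-concave, symmetric or Gaussian scores if the features are respectively log-concave, centrally symmetric and log-concave, or Gaussian within each class. To see this, standardize the score differences, and represent a constant difference by an independent standard normal variable with an infinite threshold. (Ties are broken toward the smallest label.) The same applies to networks, with the concatenated last layers as features.

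### 3.1 Reproducible ensembles have concave vote profiles

A ***vote profile*** is a subsequential weak limit of the law of $W_\rho$ given $Y=y$, for some $y$. Let $\Phi$ and $\varphi$ denote the standard normal distribution function and density.

**Definition 3 (Concave laws).** Let $F=\Phi$ or $F=\exp$. The law of $W\in[0,1]$ is ***$F$-concave*** if it is a point mass, or if
$$p(s)=F^{-1}\big(\mathbb P(1-W\ge F(s))\big)$$
is a concave function from $\mathbb R$ to $[-\infty,\infty)$.

**Theorem 1.** *Consider a reproducible ensemble with log-concave scores.*

*(a) Every vote profile is the law of $\mathbb P(z+\xi\notin O\mid z)$. Here $z,\xi\in\mathbb R^{K-1}$ are independent log-concave vectors, and $O=\{x:x_j\le t_j\text{ for all }j\}$ with $t_j\in[-\infty,\infty]$. If the scores are symmetric or Gaussian, so are $z$ and $\xi$.*

*(b) Every vote profile is $\exp$-concave. If the scores are Gaussian, it is $\Phi$-concave.*

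*Conversely, every $\exp$-concave (respectively $\Phi$-concave) law is a weak limit, as $K\to\infty$, of vote profiles of reproducible affine ensembles with log-concave (respectively Gaussian) features.*

Thus the ensemble votes like a single classifier perturbed by independent additive noise. Assumption 1 concerns only a scalar function of hard predictions, and places no direct restriction on the means or covariances of the scores. Part (b) is also testable: for Gaussian scores, the survival function of the fraction of correct votes is concave when both axes are drawn on the probit scale.

### 3.2 Concavity implies competence

The labels enter through Condorcet's own hypothesis, imposed on each class.

**Assumption 2 (Weak learning).** There is a fixed $\ell<1/2$ such that $\mathbb E[W_\rho\mid Y=y]\le\ell$ for every $y$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Suppose that the scores are Gaussian, or that $K=2$ and they are symmetric. Then the ensemble is asymptotically competent: for every fixed $t\in[0,1/2]$,*
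$$\mathbb P(W_\rho\in[t,1/2))\ge\mathbb P(W_\rho\in[1/2,1-t])-o(1).$$
*Moreover, for every fixed odd $M$,*
$$L_{M+2}\le L_M+o(1)\qquad\text{and}\qquad L(h_{\rm MV})\le L_M+o(1).$$

Since $L_1=\bar L$, voting asymptotically never hurts. The monotonicity in $M$ does not follow from competence. The law with masses $\frac12,\frac14,\frac14$ at $0$, $0.49$, $0.75$ is competent, but has $L_3>L_1$.

### 3.3 Quantifying ensemble improvement with the correction rate

**Theorem 3.** *Let Assumptions 1 and 2 hold, let the scores be Gaussian, and let $\liminf\bar L>0$. Then*
$$(1-2\ell)\,\mathrm{CR}^2-o(1)\ \le\ \mathrm{EIR}\ \le\ K\cdot\mathrm{CR}.$$
*In particular, with $u$ as in (1),*
$$\mathrm{EIR}\ge(1-2\ell)\max(u,0)^2-o(1).\tag{2}$$

The line $2u-1$ in (1) is the tangent to the parabola $u^2$ at $u=1$. The parabola gives a guarantee in two ranges where the line gives none.

- **Many classes.** The bound (1) is positive only when $\mathrm{DER}>(3K-4)/(2K-2)$, which is $13/9$ for ten classes. The bound (2) is positive when $\mathrm{DER}>(K-2)/(K-1)$, which is $8/9$. This threshold is exact for every $K$ (Example 1). Since $\mathrm{DER}\le2$, we have $u\ge\mathrm{DER}-1$. Hence $\mathrm{DER}\geq1$ implies $\mathrm{EIR}\ge(1-2\ell)(\mathrm{DER}-1)^2-o(1)$ for every $K$.
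- **Two classes, small DER.** The bound (1) gives no improvement when $\mathrm{DER}\le1$. The bound (2) gives $(1-2\ell)\mathrm{DER}^2/4$, and the exponent $2$ cannot be lowered (Example 2).

**Remark 1.** These theorems hold along every sequence of problems. For affine classifiers with the stated feature distributions, their error terms therefore vanish with $\operatorname{Var}D(h,h')$ uniformly over the dimension, the class means and covariances, and the training algorithm.

## 4 Verifying the assumptions for trained ensembles

We now consider a version of the bagged random feature ensembles studied experimentally in [TKY+23].

Fix $B\ge1$ and $\lambda>0$, and let all $\pi_y$ be positive. Given $Y=y$, let $X\sim N(\mu_y,\Sigma_y)$ in $\mathbb R^d$, with $\|\mu_y\|\le B$ and $B^{-1}I\preceq\Sigma_y\preceq BI$. There are $n$ independent training points and $N$ features, with $d/n,\,N/n\in[1/B,B]$.

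Each member draws a matrix $U\in\mathbb R^{N\times d}$ with independent $N(0,1/d)$ entries. It also draws a bootstrap sample of size $n$, with multiplicities $w_i$. With $\psi(x)=\tanh(Ux)$, it predicts the largest coordinate of $\Theta\psi(x)$, where $\Theta\in\mathbb R^{K\times N}$ minimizes
$$-\frac1n\sum_{i=1}^n w_i\log\operatorname{softmax}(\Theta\psi(x_i))_{y_i}+\frac\lambda2\|\Theta\|_F^2 .$$
The ensemble $\rho$ is the law of this classifier given the training set.

**Theorem 4.** *There are sets $\mathcal T_n$ of training samples, of probability tending to one, such that along every sequence of samples from $\mathcal T_n$ the ensemble is reproducible and has Gaussian scores.*

Theorems 2 and 3 therefore apply to these nonlinear ensembles whenever Assumption 2 holds, at every ratio of features to samples.

## 5 Ensembling can hurt only slightly for log-concave scores

Exact competence does not extend to all log-concave scores. It can fail for two classes with skewed features, and for three classes with symmetric features (Examples 3 and 4). Theorem 1 still limits the damage. Let
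$$c_*=\sup_{a>\log2}\frac{a-\log2}{a-1+e^{-a}}=1.151\ldots$$

**Theorem 5.** *Under Assumptions 1 and 2, every ensemble with log-concave scores satisfies*
$$L(h_{\rm MV})\le\frac{c_*}{1-2\ell}\,\bar L+o(1).$$
*No smaller constant than $c_*$ works for all $\ell$, even when $K=2$.*

For accurate members, voting therefore raises the error by at most about 15%. If either reproducibility or log-concavity is dropped, the increase can approach 100% (Examples 5 and 6).

## 6 Discussion and conclusion

Competence has a geometric explanation. A classifier is correct on a convex set of scores, and a reproducible ensemble acts as an average of translates of one such set. Ehrhard's inequality then places more test points just on the correct side of a tied vote than just on the wrong side.

The results have limits. They are asymptotic, with $K$ fixed, and the compactness argument supplies no rate. We verify the hypotheses for random features, but not for fully trained deep networks, where the probit plot of Section 3.1 offers a test. Finally, we determine the improvement from the disagreement, but we do not explain why disagreement falls beyond the interpolation threshold.

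## References

- [Bir42] Z. W. Birnbaum. An inequality for Mill's ratio. *Ann. Math. Statist.*, 1942.
- [Bre01] L. Breiman. Random forests. *Machine Learning*, 2001.
- [BS74] A. Brunel, L. Sucheston. On B-convex Banach spaces. *Math. Systems Theory*, 1974.
- [CDH+24] L. Chen et al. Are more LLM calls all you need? *NeurIPS*, 2024.
- [Cha09] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
- [Ehr83] A. Ehrhard. Symétrisation dans l'espace de Gauss. *Math. Scand.*, 1983.
- [GLR+22] S. Goldt et al. The Gaussian equivalence of generative models for learning with shallow neural networks. *MSML*, 2022.
- [HL23] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inform. Theory*, 2023.
- [Jor24] K. Jordan. On the variance of neural network training with respect to test sets and distributions. *ICLR*, 2024.
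- [Kal05] O. Kallenberg. *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.
- [Kar68] S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- [KHTM24] H. Kim, L. Hodgkinson, R. Theisen, M. W. Mahoney. How many classifiers do we need? *NeurIPS*, 2024.
- [Kla23] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.
- [Kwa94] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.
- [LGR+22] B. Loureiro, C. Gerbelot, M. Refinetti, G. Sicuro, F. Krzakala. Fluctuations, bias, variance & ensemble of learners. *ICML*, 2022.
- [Liu26] Y. Liu. When can voting help, hurt, or change course? arXiv:2605.05592, 2026.
- [LMRR17] F. Laviolette, E. Morvant, L. Ralaivola, J.-F. Roy. Risk upper bounds for general ensemble methods with an application to multiclass classification. *Neurocomputing*, 2017.
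- [MG25] P.-A. Mattei, D. Garreau. Are ensembles getting better all the time? *JMLR*, 2025.
- [MLIS20] A. Masegosa, S. Lorenzen, C. Igel, Y. Seldin. Second order PAC-Bayesian bounds for the weighted majority vote. *NeurIPS*, 2020.
- [OH91] M. Opper, D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 1991.
- [Pól49] G. Pólya. Remarks on computing the probability integral in one and two dimensions. *Proc. Berkeley Symp.*, 1949.
- [Pré73] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- [PV18] G. Paouris, P. Valettas. A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, 2018.
- [TKY+23] R. Theisen, H. Kim, Y. Yang, L. Hodgkinson, M. W. Mahoney. When are ensembles really effective? *NeurIPS*, 2023. arXiv:2305.12313.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

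## A Proofs of the main results

We use the following known facts.

**(F1)** [Ehr83, Pré73] Let $A,B$ be convex sets of positive $\mu$-measure, and let $0<\theta<1$. Then
$$F^{-1}\mu(\theta A+(1-\theta)B)\ge\theta F^{-1}\mu(A)+(1-\theta)F^{-1}\mu(B),$$
with $F=\Phi$ if $\mu$ is Gaussian, and with $F=\exp$ if $\mu$ is log-concave.

**(F2)** [Kla23] If $Z\in\mathbb R^m$ is log-concave with covariance $\Sigma$, and $f$ is Lipschitz, then $\operatorname{Var}f(Z)\le C\log(m+1)\|\Sigma\|_{\rm op}\operatorname{Lip}(f)^2$.

**(F3)** [Kal05, Theorem 1.1] An infinite sequence of random vectors whose law is unchanged by passing to any subsequence is conditionally i.i.d. given a random probability measure.

**(F4)** [Cha09, Theorem 2.2] Let $g$ be a standard Gaussian vector and let $f\in C^2$. The total variation distance from $f(g)$ to the normal law with the same mean and variance is at most $2\sqrt5\,\sup\|\nabla f\|\,\sup\|\nabla^2f\|_{\rm op}/\operatorname{Var}f(g)$.

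Log-concavity, symmetry and Gaussianity are preserved by linear maps and weak limits. Standardized log-concave real variables have uniformly bounded densities and uniformly exponential tails. Hence the score models of a given size and type form a compact metrizable space, on which the law of the error pattern is continuous.

### A.1 Proof of Theorem 1

We begin with three lemmas. Fix a class $y$, write $e_h=\mathbf 1\{h(X)\ne Y\}$, and put
$$c(h,h')=\mathbb E[(e_h-W_\rho)(e_{h'}-W_\rho)\mid Y=y].$$

**Lemma 1.** $\pi_y^2\,\mathbb E\,c(h,h')^2\le\operatorname{Var}D(h,h')$.

*Proof.* Let $f_h\in L^2(\mathcal D;\mathbb R^K)$ be the one-hot prediction of $h$. Write $f_h=\bar f+g_h$ with $\bar f=\mathbb E_hf_h$. Then
$$1-D(h,h')=\|\bar f\|^2+\langle g_h,\bar f\rangle+\langle\bar f,g_{h'}\rangle+\langle g_h,g_{h'}\rangle .$$
The last three terms are centered and uncorrelated. With $(X',Y')$ an independent copy of $(X,Y)$, Fubini's theorem gives
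$$\operatorname{Var}D(h,h')\ge\mathbb E\langle g_h,g_{h'}\rangle^2=\mathbb E\sum_{j,l}\operatorname{Cov}_h\big(\mathbf 1\{h(X)=j\},\mathbf 1\{h(X')=l\}\big)^2 .$$
Keep only the term $j=l=y$, on the event $Y=Y'=y$. By Fubini's theorem again, what remains is $\pi_y^2\,\mathbb E\,c(h,h')^2$. ∎

Lemma 1 means that every large subcommittee of a typical committee votes like the whole ensemble. We are therefore free to choose a highly symmetric one.

**Lemma 2.** *Let $\nu$ be a vote profile. There are conditionally i.i.d. vectors $Z_1,Z_2,\ldots\in\mathbb R^{K-1}$ and one threshold vector $t$ such that each $(Z_i,t)_{i\le m}$ is a score model of the assumed type, and $\frac1m\sum_{i\le m}\mathbf 1\{Z_i\notin O\}$ converges in law to $\nu$. Here $O=\{x:x_j\le t_j\text{ for all }j\}$.*

*Proof.* Let $d_W$ be the 1-Wasserstein distance between laws on $[0,1]$. Fix $M$. By Lemma 1 and Definition 2, we can choose $n$ and $h_1,\dots,h_M$ with three properties:

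- the law of $W_\rho$ given $Y=y$ is within $1/M$ of $\nu$ in $d_W$;
- $|c(h_i,h_j)|\le1/M$ for all $i\neq j$;
- the error indicators are within $1/M$ in total variation of the error pattern of a score model.

For every $I\subset\{1,\dots,M\}$ of size $m$,
$$\mathbb E\Big[\Big(\frac1m\sum_{i\in I}e_{h_i}-W_\rho\Big)^2\,\Big|\,Y=y\Big]\le\frac1m+\frac1M .$$
So in the score model, the law $\nu_I$ of the fraction of errors in $I$ satisfies $d_W(\nu_I,\nu)\le(1/m+1/M)^{1/2}+2/M$. Let $M\to\infty$. Compactness and a diagonal argument give consistent score models of all sizes in which
$$d_W(\nu_I,\nu)\le|I|^{-1/2}\quad\text{for every finite nonempty }I\subset\mathbb N.\tag{3}$$

Let $S_I$ be the submodel indexed by $I$, listed in increasing order. Given $m$ and $q$, partition the space of models of size $m$ into finitely many cells of diameter at most $1/q$. By Ramsey's theorem, every infinite set of indices has an infinite subset on which all $S_I$ with $|I|=m$ lie in one cell. Diagonalize over $(m,q)$. This gives an infinite set of indices within which, for every $m$, the models $S_I$ with $|I|=m$ converge to a limit $S^{(m)}$ as $\min I\to\infty$.

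Deleting any one member from $S^{(m+1)}$ gives $S^{(m)}$. Hence all members have the same thresholds, and the limits define a sequence $(Z_i)$ to which (F3) applies. The bound (3) passes to the limit. ∎

The next lemma is a short consequence of (F2).

**Lemma 3.** *In Lemma 2, $Z_i=z+\xi_i$, where the $\xi_i$ are i.i.d. and independent of $z$. Both $z$ and $\xi_i$ are log-concave, and they are symmetric or Gaussian if the model is.*

*Proof.* Let $\eta$ be the directing measure, let $z$ be its mean, and set $\xi_i=Z_i-z$. Since $z=\lim_m\frac1m\sum_{i\le m}Z_i$, each vector $(z,\xi_1,\dots,\xi_m)$ is a limit of linear images of the model. It therefore has the stated type.

Given $\eta$, the $\xi_i$ are i.i.d. from the centered translate $\eta_0$ of $\eta$. So the covariance of $(\xi_1,\dots,\xi_m)$ is block diagonal, with norm at most $K$. For bounded 1-Lipschitz $g$, (F2) gives
$$\operatorname{Var}\Big(\frac1m\sum_{i\le m}g(\xi_i)\Big)\le\frac{CK\log(mK)}{m}\longrightarrow0 .$$
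These averages converge to $\int g\,d\eta_0$, which is thus almost surely constant. Countably many $g$ determine $\eta_0$, so $\eta_0$ is deterministic. Hence the $\xi_i$ are i.i.d. and independent of $\eta$, and so of $z$. ∎

*Proof of Theorem 1.* Part (a) follows from Lemmas 2 and 3 and the law of large numbers.

For (b), let $A_s=\{x:\mathbb P(x+\xi\in O)\ge F(s)\}$. Applying (F1) to $\xi$ and to translates of $O$ gives
$$\theta A_s+(1-\theta)A_{s'}\subset A_{\theta s+(1-\theta)s'}.$$
In particular, each $A_s$ is convex. Since $p(s)=F^{-1}\mathbb P(z\in A_s)$, applying (F1) to $z$ gives
$$p(\theta s+(1-\theta)s')\ge\theta p(s)+(1-\theta)p(s')$$
whenever $p(s),p(s')>-\infty$. If $p$ never equals $+\infty$, we are done. Otherwise $F=\Phi$, and this inequality forces the nonincreasing, left-continuous function $p$ to take only the values $\pm\infty$. The profile is then a point mass.

For the converse, let $W$ have an $F$-concave law. Let $z,\xi_1,\xi_2,\dots$ be i.i.d. with distribution function $\min(F,1)$, and let $Q=\{(a,s):a\le p(s)\}$. This set is closed and convex. (For a point mass at $w$, use $Q=\{(a,s):F(s)\le1-w\}$.) Since $F(z)$ and $F(\xi_1)$ are independent and uniform, the quantile transform shows that $\mathbb P((z,\xi_1)\in Q\mid z)$ has the law of $1-W$.

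Write $Q$ as a decreasing limit of sets $Q_K$, each an intersection of at most $K-1$ closed half-planes. Each $Q_K$ is the region where some affine $K$-class classifier predicts class 1. Take $Y\equiv1$, let $h_i$ apply that classifier to $(z,\xi_i)$, and let $\rho_n$ be uniform on $h_1,\dots,h_n$. All distinct pairs have the same disagreement, so the ensemble is reproducible. Its profile is the law of $\mathbb P((z,\xi_1)\notin Q_K\mid z)$, which tends to the law of $W$. ∎

### A.2 Proof of Theorem 2

Every subsequence of problems has a further subsequence along which all the class-conditional laws of $W_\rho$ converge. For Theorems 2, 3 and 5, it therefore suffices to prove the corresponding statements for profiles and then average over classes. From now on, $W$ is distributed as a profile, with $\mathbb EW\le\ell<1/2$.

Our first lemma compares $W$ with the vote of a two-class ensemble.

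**Lemma 4.** *Let $W$ be nonconstant and $\Phi$-concave. Then $\mathbb P(W=1/2)=0$. There are $\tau>0$ and $b\ge0$ such that $\mathbb P(W\ge1/2)=\Phi(-\tau)$ and $W$ stochastically dominates*
$$W_0=\mathbb P(z+b\xi>\tau\mid z),$$
*where $z$ and $\xi$ are independent standard normal variables.*

*Proof.* Since $\mathbb P(W<1/2)>0$, the concave function $p$ is finite, and hence continuous, near $0$. So there is no atom at $1/2$, and $\mathbb P(W\ge1/2)=\Phi(-\tau)$ with $\tau=p(0)$. A supporting line gives $p(s)\le\tau-bs$ with $b\geq0$. As $\mathbb P(1-W_0\ge\Phi(s))=\Phi(\tau-bs)$, the domination follows. Finally, $\Phi(-\tau/\sqrt{1+b^2})=\mathbb EW_0\le\mathbb EW<1/2$, so $\tau>0$. ∎

For $0<w\le1/2$, define $A(w)=\mathbb P(W>w)+\mathbb P(W>1-w)$.

**Lemma 5.** *Under the hypotheses of Theorem 2, $\mathbb P(W=1/2)=0$, $A(1/2)<1$, and $\min(A,1)$ is nonincreasing.*

*Proof.* This is immediate if $W$ is constant or takes values in $\{0,1\}$, so exclude these cases.

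*Gaussian scores.* Lemma 4 gives the first two claims. For $s\ge0$,
$$A(\Phi(-s))=\Phi(-p(s))+\Phi(-p(-s)).$$
Once $p(s)=-\infty$, this is at least $1$ and remains so. Before that point, it equals $\Phi(m+r)+\Phi(m-r)$, where
$$m=-\frac{p(s)+p(-s)}2,\qquad r=\frac{p(-s)-p(s)}2\ge0 .$$
Both $m$ and $r$ are nondecreasing in $s$, by the concavity and monotonicity of $p$. The sum is below $1$ exactly when $m<0$. In that range it is nondecreasing in both $m$ and $r$. This proves the third claim.

*Symmetric scores, $K=2$.* By Theorem 1(a), $W=G(z-t)$, where $G$ is the distribution function of $\xi$. In the remaining cases $z$ and $\xi$ have even, unimodal densities, and $\mathbb EW<1/2$ forces $t>0$. With $s=G^{-1}(1-w)\ge0$,
$$A(w)=\mathbb P(z>t-s)+\mathbb P(z>t+s).$$
This is below $1$ at $s=0$, and it is nondecreasing in $s$ because $|t-s|\le t+s$. Also, $\mathbb P(W=1/2)=\mathbb P(z=t)=0$. ∎

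*Proof of Theorem 2.* Condition on a class. For $0<t\le1/2$, the difference between the two sides of the competence inequality is
$$\mathbb P(W_\rho\ge t)+\mathbb P(W_\rho>1-t)-2\mathbb P(W_\rho\ge1/2).$$
By the portmanteau theorem, its lower limit is at least $A(t)-A(1/2)$, which is nonnegative by Lemma 5. For $t=0$, the difference tends to $1-A(1/2)>0$.

Next, $L_M$ is the expectation of a polynomial in $W_\rho$, so it converges to its value for the profile, which we also call $L_M$. Let $f_M(w)\propto(w(1-w))^{(M-1)/2}$ be the density of the median of $M$ independent uniform variables. We may let member $i$ err when the $i$th uniform variable is below $W$. Then
$$L_M=\int_0^{1/2}Af_M,\qquad\text{and so}\qquad\int_0^{1/2}(A-2L_M)f_M=0 .$$
Suppose that $L_M<1/2$, as holds for $M=1$. By Lemma 5, there is $w_0$ such that $A-2L_M$ is nonnegative to the left of $w_0$ and nonpositive to its right. The ratio $R=f_{M+2}/f_M$ increases on $[0,1/2]$. Therefore
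$$L_{M+2}-L_M=\int_0^{1/2}(A-2L_M)\,\big(R-R(w_0)\big)f_M\le0 .$$
By induction, $L_M$ is nonincreasing. Since there is no atom at $1/2$, its limit is $\mathbb P(W\ge1/2)$. This bounds the upper limit of the error of $h_{\rm MV}$ on the class. ∎

### A.3 Proof of Theorem 3

We first treat the comparison variable $W_0$ of Lemma 4.

**Lemma 6.** *Let $L_0=\mathbb EW_0$ and $V_0=\mathbb E[W_0(1-W_0)]$. Then*
$$L_0-\Phi(-\tau)\ge(1-2L_0)\,V_0^2/L_0 .$$

*Proof.* Both sides vanish when $b=0$, so let $b>0$. Put $t=\tau/\sqrt{1+b^2}$ and $a=b/\sqrt{2+b^2}$, so that $L_0=\Phi(-t)$. Let $m=\varphi(t)/\Phi(-t)$ and $\kappa=1-2L_0$.

Let $G,G'$ be jointly standard normal with correlation $1/(1+b^2)$. Then $\mathbb EW_0^2=\mathbb P(\min(G,G')>t)$, and the minimum has density $2\varphi(s)\Phi(-as)$. Hence
$$\frac{V_0}{L_0}=\mathbb E[2\Phi(aG)-1\mid G>t]\le2\Phi(am)-1,\tag{4}$$
by Jensen's inequality and $\mathbb E[G\mid G>t]=m$. Pólya's inequality $(2\Phi(x)-1)^2\le1-e^{-2x^2/\pi}$ [Pól49] now gives
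$$(V_0/L_0)^2\le1-e^{-2a^2m^2/\pi}.\tag{5}$$

The normal hazard rate is increasing, and $\tau-t=tb^2/(1+\sqrt{1+b^2})\ge ta^2$. Thus
$$\Phi(-\tau)/L_0\le e^{-m(\tau-t)}\le e^{-mta^2}.\tag{6}$$

Let $t_0=\sqrt{\pi/2}$, so that $\kappa\le\min(1,t/t_0)$. Birnbaum's inequality [Bir42] states that $m\le H(t):=(t+\sqrt{t^2+4})/2$. Since $H$ increases and $H(t)/t$ decreases,
$$\frac{\kappa m}{t}\le\frac{H(t)}{\max(t,t_0)}\le\frac{H(t_0)}{t_0}=\frac{1+\sqrt{1+8/\pi}}2<\frac\pi2 .$$
So $mta^2\ge\kappa\cdot2a^2m^2/\pi$. Combining this with (5), (6) and $1-e^{-\kappa x}\ge\kappa(1-e^{-x})$ gives $1-\Phi(-\tau)/L_0\ge\kappa(V_0/L_0)^2$. ∎

*Proof of Theorem 3.* For a profile, write $L=\mathbb EW$, $V=\mathbb E[W(1-W)]$ and $\beta=\mathbb P(W\ge1/2)$. We claim, with the convention $0/0=0$, that
$$L-\beta\ge(1-2\ell)V^2/L.\tag{7}$$
If $W$ is constant, then $\beta=0$ and $V\le L$, so (7) holds. Otherwise, use Lemma 4 to couple $W\ge W_0$, and let $\delta=L-L_0\ge0$. Since $w(1-w)$ is 1-Lipschitz on $[0,1]$, we have $V\le V_0+\delta$. By Lemma 6 and the Cauchy–Schwarz inequality,
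$$L-\beta\ge(1-2\ell)\Big(\frac{V_0^2}{L_0}+\delta\Big)\ge(1-2\ell)\frac{(V_0+\delta)^2}{L_0+\delta},$$
which proves (7). Average (7) over classes, apply Cauchy–Schwarz once more, and divide by $\bar L$. This gives the lower bound in terms of $\mathrm{CR}$.

For the upper bound, the vote can be correct only when $1-W_\rho\ge1/K$. Therefore
$$\bar L-L(h_{\rm MV})\le\mathbb E[W_\rho\mathbf 1\{h_{\rm MV}(X)=Y\}]\le K\,\mathbb E[W_\rho(1-W_\rho)].$$

Finally, as in [TKY+23, Lemma 4], disagreement is largest when the wrong votes are split evenly. So $\mathbb ED(h,h')\le2\bar L-\frac K{K-1}\mathbb EW_\rho^2$. This rearranges to $\mathrm{CR}\ge u$, and (2) follows. ∎

### A.4 Proof of Theorem 4

Constants $c,C>0$ may depend on $B$, $K$, $\lambda$ and the $\pi_y$. Unmarked matrix norms are operator norms. A *seed* consists of $U$, with rows $u_k$, and the $n$ bootstrap indices. Let $\mathbf X$ and $\Psi$ have rows $x_i$ and $\psi_i=\psi(x_i)$. Let $q_i=\operatorname{softmax}(\Theta\psi_i)$, and let $r_i$ be $q_i$ minus the one-hot label. The objective is $\lambda$-strongly convex, with gradient
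$$\frac1n\sum_iw_ir_i\psi_i^\top+\lambda\Theta.\tag{8}$$
Comparison with the zero matrix gives $\|\Theta\|_F\le C$.

**Lemma 7.** *The following hold with probability tending to one, over the training set and the seed.*

1. $\|U\|\le C$, $\ \|\mathbf X\|+\|\Psi\|\le C\sqrt n$, *and* $\max_iw_i\le\log n$.
2. *Within each class,* $cI\preceq\operatorname{Cov}\psi(X)\preceq\mathbb E[\psi(X)\psi(X)^\top]\preceq CI$.
3. *Every column of $\Theta$ has norm at most $n^{-1/3}$.*
4. *Distinct rows of $\Theta$ satisfy $\|\Theta_j-\Theta_l\|\ge c/\log n$.*

*Proof.* *Items 1 and 2.* The bounds on $U$ and $\mathbf X$ are standard [Ver18], and $\mathbb P(w_i\ge k)\le1/k!$. Given $U$ and the class, $\psi(X)$ is a $C$-Lipschitz function of a standard Gaussian vector. Its mean has norm at most $\|U\mu_y\|$, because $\tanh$ is odd and 1-Lipschitz. So $\psi(X)$ is a sub-Gaussian vector with constant $C$. This gives the bound on $\Psi$ and the upper bound in item 2.

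For the lower bound, with probability tending to one over $U$, the variables $u_k\cdot X$ have means in $[-1,1]$ and variances in $[1/(2B),2B]$. Moreover, their correlation matrix $R$ has off-diagonal entries of size at most $n^{-2/5}$. The Hermite expansion gives
$$\operatorname{Cov}\psi(X)=\sum_{m\ge1}D_mR^{\circ m}D_m,$$
where $R^{\circ m}\succeq0$ is the entrywise power and $D_m$ is the diagonal matrix of $m$th normalized Hermite coefficients. For $m\ge3$, Gershgorin's theorem gives $R^{\circ m}\succeq I/2$. The $k$th diagonal entry of $\sum_{m\ge3}D_m^2$ is the squared $L^2$ distance of $\tanh(u_k\cdot X)$ from the quadratic polynomials in $u_k\cdot X$. This distance is positive and continuous in the mean and variance, so it is bounded below by compactness.

*Item 3.* Let $\Theta^{(k)}$ minimize the objective with column $k$ fixed at zero. It does not depend on $u_k$. The gradient at $\Theta^{(k)}$ vanishes outside column $k$, where it equals
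$$g_k=\frac1n\sum_iw_ir_i^{(k)}\tanh(u_k\cdot x_i).$$
On the event that $\mathbf X$ and $w$ satisfy item 1, each coordinate of $g_k$ is an odd, $C\log n$-Lipschitz function of $u_k\sim N(0,I/d)$. Gaussian concentration and a union bound give $\max_k\|g_k\|\le\lambda n^{-1/3}$ with probability tending to one. Strong convexity gives $\|\Theta-\Theta^{(k)}\|_F\le\|g_k\|/\lambda$.

*Item 4.* Let $a=\Theta_j-\Theta_l$ and $s_i=\mathbf 1\{y_i=j\}-\mathbf 1\{y_i=l\}$. Since (8) vanishes at $\Theta$,
$$v:=\frac1n\sum_iw_is_i\psi_i=\lambda a+\frac1n\sum_iw_i(q_{ij}-q_{il})\psi_i .$$
As $|q_{ij}-q_{il}|\le|a\cdot\psi_i|$, item 1 yields $\|v\|\le C(\log n)\|a\|$. It remains to bound $\|v\|$ below.

With probability tending to one, $\sum_iw_i^2s_i^2\ge\sum_iw_is_i^2\ge cn$. Condition on $U$, $w$ and the labels. Item 2 gives $\mathbb E\|v\|^2\ge\operatorname{tr}\operatorname{Cov}v\ge c$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|v\|\le Cn^{-2}\sum_iw_i^2\le C(\log n)/n$. Hence $\|v\|\ge c$ with probability tending to one. ∎

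*Proof of Theorem 4.* Call a seed *good* for a training set if items 1–4 hold. By Markov's inequality, there are sets $\mathcal T_n$ of probability $1-o(1)$ on which the seed is good with conditional probability $1-o(1)$, uniformly. Fix a sequence of training sets from $\mathcal T_n$.

*Gaussian scores.* Fix a class. For a good seed and $a=\Theta_j-\Theta_l$ with $j\ne l$, regard $f=a\cdot\psi(X)/\|a\|$ as a function of the standard Gaussian vector generating $X$. By Lemma 7, $|\mathbb Ef|\le C$, $c\le\operatorname{Var}f\le C$, and
$$\|\nabla f\|\le C,\qquad\|\nabla^2f\|\le C\|a\|_\infty/\|a\|\le Cn^{-1/3}\log n .$$
Take any fixed number of such functions, from any good seeds. Pass to a subsequence along which their means and covariances converge. Every fixed linear combination obeys the same derivative bounds, up to constants. It is therefore asymptotically normal by (F4), or asymptotically constant if its variance tends to zero.

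By the Cramér–Wold theorem, the joint limit is Gaussian, and its coordinates are nondegenerate. The errors are determined by the signs of these functions, so Definition 2 holds. The same bounds give, uniformly over good seeds,
$$\mathbb P(|f|\le\epsilon)\le C\epsilon+o(1).\tag{9}$$

*Reproducibility.* Define the distance between two seeds to be
$$n^{-2/3}\,\#\{\text{positions where the bootstrap indices differ}\}+n^{1/3}\|U-\tilde U\|_F .$$
Consider two good seeds at distance at most $1$. Then $\|w-\tilde w\|^2\le2n^{2/3}\log n$ and $\|\Psi-\tilde\Psi\|_F\le Cn^{1/6}$. Since the softmax is 1-Lipschitz, the two gradients (8) at $\Theta$ differ by at most
$$Cn^{-1/2}\big(\|w-\tilde w\|+(\log n)\|\Psi-\tilde\Psi\|_F\big)\le Cn^{-1/6}\log n .$$
By strong convexity, $\|\Theta-\tilde\Theta\|_F$ obeys a bound of the same order. By item 2 and $\|U-\tilde U\|_F\le n^{-1/3}$, so does the $L^2(\mathcal D)$ distance between the two score vectors. This is $o(1/\log n)$. Item 4, (9) and Markov's inequality now give $D(h,\tilde h)=o(1)$, uniformly over such pairs.

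By the Efron–Stein and Gaussian Poincaré inequalities, every 1-Lipschitz function of the seed has variance at most $n^{-1/3}+n^{2/3}/d=o(1)$. Apply this to the distance from a set. For fixed $\epsilon>0$ and large $n$, it follows that any two sets of seeds of probability at least $\epsilon$ contain good seeds within distance $1$ of each other.

For any classifier $h'$, we have $|D(h,h')-D(\tilde h,h')|\le D(h,\tilde h)$. So the $\epsilon$ and $1-\epsilon$ quantiles of $D(h,h')$ over $h$ differ by $o(1)$, uniformly in $h'$. Since $D$ is bounded, $\sup_{h'}\operatorname{Var}_hD(h,h')\to0$. Finally,
$$\operatorname{Var}D(h,h')\le2\,\mathbb E_{h'}\operatorname{Var}_hD(h,h')\to0. \qquad ∎$$

### A.5 Proof of Theorem 5

Let $W$ be a profile and let $\beta=\mathbb P(W\ge1/2)$. We may assume that $\beta>0$, so $W$ is nonconstant. By Theorem 1, $p(s)=\log\mathbb P(1-W\ge e^s)$ is concave. Since $\mathbb P(W<1/2)>0$, it is finite and continuous near $-\log2$. Thus $\Lambda:=-p(-\log2)$ satisfies $e^{-\Lambda}=1-\beta$. A supporting line and the bound $p\le0$ give, for some $b\ge0$,
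$$-p(-x)\ge\Lambda\,\big(1+b(\log2-x)\big)_+ .$$
Let $E$ be a standard exponential variable, and put $T=\min\{3,(1+b(\log2-E))_+\}$. Since $e^{-E}$ is uniform,
$$\mathbb EW=\mathbb E\big[1-e^{p(-E)}\big]\ge\mathbb E\big[1-e^{-\Lambda T}\big]\ge\frac{1-(1-\beta)^3}3\,\mathbb ET\ge\beta(1-\beta)\,\mathbb ET .$$
The second inequality uses the concavity of $x\mapsto1-e^{-\Lambda x}$ on $[0,3]$.

We claim that $\mathbb ET\ge1/c_*$. There are three cases.

- If $b=0$, then $T=1$.
- If $0<b\le2/\log2$, the cap at $3$ is inactive. With $a=\log2+1/b$, we get $\mathbb ET=(a-1+e^{-a})/(a-\log2)\ge1/c_*$.
- If $b>2/\log2$, restrict to $E<\log2$ and replace $b$ by $2/\log2$. This gives $\mathbb ET\ge5/2-1/\log2>1$.

Markov's inequality gives $\beta\le2\ell$. Therefore $\beta\le c_*\mathbb EW/(1-2\ell)$, and averaging over classes proves the bound. Example 3 shows that $c_*$ is optimal. ∎

## B Extremal and pathological ensembles

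All the classifiers below are affine, and $Y\equiv1$. To obtain balanced classes, place one copy of the example for each class in its own block of coordinates, with a constant coordinate included, and permute the labels. Except in Example 5, $\rho$ is uniform on $n\to\infty$ exchangeable members, so it is reproducible. Error rates are stated in the limit.

**Example 1 (The threshold in Theorem 3 is exact).** Let $z$ and the $\xi_{ij}$ be independent standard normal variables. Member $i$ gives score $1-z$ to class 1, and score $\xi_{ij}/n$ to each class $j\ge2$. In the limit, all members err exactly when $z>1$, and their wrong labels are independent and uniform. So $\mathrm{DER}=(K-2)/(K-1)$ and $\mathrm{EIR}=0$.

**Example 2 (The exponent in Theorem 3 is exact).** Let $K=2$, with independent standard normal features. Member $i$ errs when $z+b\xi_i>\sqrt{1+b^2}$. Then $\mathrm{EIR}=1-\Phi(-\sqrt{1+b^2})/\Phi(-1)$, which has order $b^2$ as $b\to0$. By the identity in (4), $\mathrm{CR}=\mathrm{DER}/2$ has order $b$.

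**Example 3 (Skewed features attain $c_*$).** Let $K=2$, and let $E_0,E_1,\dots$ be independent standard exponential variables. Member $i$ is correct when $E_0/b+E_i>a$, where $a>\log2$. The vote errs when $E_0<b(a-\log2)$. As $b\to0$,
$$L(h_{\rm MV})\sim b(a-\log2),\qquad\bar L\sim b(a-1+e^{-a}).$$
The ratio can thus be made arbitrarily close to $c_*$, with $\ell$ arbitrarily small.

**Example 4 (Symmetry is not enough for three classes).** Let $S$ be uniform on $[0,2]$, and let the $\xi_{ij}$ be uniform on $[0,1]$, all independent. Member $i$ has scores $(S,\xi_{i1},\xi_{i2})$. Then $1-W=\min(S,1)^2$ and $\bar L=1/3$. Competence fails at $t=1/4$, since $\sqrt{3/4}-\sqrt{1/2}<\sqrt{1/2}-1/2$.

**Example 5 (Reproducibility and a fixed $K$ are needed).** Let $x_2,\dots,x_K$ be independent standard normal variables, and choose $t$ with $(K-1)\Phi(-t)=\epsilon$. A member activates each wrong class independently with probability $q>1/2$. It gives score $0$ to class 1, score $x_j-t$ to an active class $j$, and score $-1$ to the other classes.

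The vote errs whenever some $x_j$ exceeds $t$. Hence $L(h_{\rm MV})\ge1-e^{-\epsilon}$, while $\bar L\le q\epsilon$. The ratio approaches $2$ as $q\to1/2$ and $\epsilon\to0$. For fixed $K$, only Assumption 1 fails. Changing one activation changes the disagreement by at most $\epsilon/(K-1)$, so $\operatorname{Var}D(h,h')\le\epsilon^2/(K-1)$. The ensemble therefore becomes reproducible if $K$ is allowed to grow.

**Example 6 (A condition on the scores is needed).** Take any random variable $W\in[0,1]$. Let the features be conditionally i.i.d. Bernoulli$(W)$ variables, and let member $i$ err when the $i$th feature equals one. This two-class ensemble is reproducible, and its profile is the law of $W$. If $W$ takes the values $0$ and $q$, with $q$ just above $1/2$, voting nearly doubles the error.
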